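# Minimum-Correction Second-Moment Matching under Sample-Wise Costs: Exactness for Contracting Targets and Sharp Bounds for $p\ge 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ samples in $\mathbb R^n$ with second-moment matrix $P$, we seek the smallest correction that turns $P$ into a prescribed $\tilde P$. For the mean-square displacement, the optimizer is known in closed form. We extend this theory to other costs.

When $\tilde P\preceq P$, as in a Kalman update, we show that the nonconvex problem is solved exactly by a convex program, for every closed convex cost invariant under orthogonal transforms of $\mathbb R^n$.

For an arbitrary target of rank $1\le r\le m$, equally weighted samples, and the $L^p$ norm of the displacements with $2\le p\le\infty$, we match $\tilde P$ exactly at a cost within the factor $(m/(m-r+1))^{1/2-1/p}$ of the minimum. The construction uses one convex program and at most $m+r$ rank-one updates. The factor is also the sharp bound on the ratio between the minimum correction and the $p$-Wasserstein distance to the distributions with second moment $\tilde P$. For $p>2$, full-rank targets and $m\ge3n$, its excess over $1$ is optimal up to an absolute constant among polynomial-time algorithms, unless $\mathrm P=\mathrm{NP}$.

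## 1 Introduction

Let the rows $u_1^T,\dots,u_m^T$ of $U\in\mathbb R^{m\times n}$ be the samples of an ensemble. For a symmetric positive definite (SPD) weight $\Gamma$, their second-moment matrix is $P=U^T\Gamma U$. Given a positive semidefinite target $\tilde P$ and a cost $c$, we consider

$$\min_{\tilde U\in\mathcal S}c(\tilde U-U),\qquad \mathcal S=\{\tilde U\in\mathbb R^{m\times n}:\tilde U^T\Gamma\tilde U=\tilde P\}.\tag{1.1}$$

The set $\mathcal S$ is nonempty exactly when $r=\operatorname{rank}\tilde P\le m$. An SPD weight on $\mathbb R^n$ can be absorbed by a change of coordinates, so we use the Euclidean length $|\cdot|$ there.

Lin (2020, Theorem 2.1 and Corollary 2.2) solves (1.1) for $c(D)=\operatorname{tr}(D^T\Gamma D)$. If $P$ and $\tilde P$ are SPD, the unique optimizer is $UA_*$, where $A_*$ is the SPD solution of $APA=\tilde P$. The minimum is

$$\operatorname{tr}\big[P+\tilde P-2(\tilde P^{1/2}P\tilde P^{1/2})^{1/2}\big].\tag{1.2}$$

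Theorem 2.7 there extends (1.2) to deficient ranks. Earlier forms of these results are due to Schönemann (1966), Dowson and Landau (1982), Olkin and Pukelsheim (1982), and Ott et al. (2004). The derivation depends on this particular cost being affine on $\mathcal S$.

A small mean-square correction need not be small for each sample. Suppose $\Gamma=\operatorname{diag}(\omega_1,\dots,\omega_m)$, with masses $\omega_i>0$ summing to $1$. For a matrix or vector $D$ with rows $d_i^T$, define

$$\|D\|_p=\Big(\sum_i\omega_i|d_i|^p\Big)^{1/p},\qquad \|D\|_\infty=\max_i|d_i|,\qquad V_p=\min_{\tilde U\in\mathcal S}\|\tilde U-U\|_p.\tag{1.3}$$

Whenever these norms appear, $\Gamma$ has this diagonal form. We write $\theta=1/2-1/p$.

For equal masses and $p\ge2$, comparing norms shows that $UA_*$ costs at most $m^\theta V_p$. This order of loss occurs already for $n=1$. Take $U=(\sqrt{m-1},1,\dots,1)^T$ and $\tilde P=P/2$. Moving the unit samples to zero gives $V_p\le1$, whereas $UA_*$ costs at least $(1-2^{-1/2})\sqrt{m-1}\,m^{-1/p}$.

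We prove three results.

1. If $\tilde P\preceq P$, then (1.1) is exactly solvable by convex optimization for every closed convex cost with $c(DQ)=c(D)$ for all orthogonal $Q$. This covers all $1\le p\le\infty$ and all ranks. Lin's full-rank theorem follows as a corollary, for every SPD target.
2. For any feasible nonzero target, equal masses and $p\ge2$, the factor $m^\theta$ improves to $(m/(m-r+1))^\theta$, which tends to $1$ as the ensemble grows. We also treat unequal masses.
3. For $p>2$, equal masses, SPD targets and $m\ge3n$, the best polynomial-time approximation factor is $1+\Theta(\theta n/m)$, unless $\mathrm P=\mathrm{NP}$.

Other costs have been studied in related problems; see Noferini and Poloni (2026) for a survey. Fan and Hoffman (1955) treat nearest unitary matrices in unitarily invariant norms, a class that excludes (1.3) for $p\ne2$. Amir et al. (2022) and Jasa et al. (2025) study robust Procrustes problems, where the unknown orthogonal matrix acts on the coordinates of each point. In (1.1) it mixes the points themselves. Fulová and Trnovská (2023) express several Procrustes problems as rank-constrained semidefinite programs. Xie et al. (2026) keep the Frobenius cost and impose a symplectic constraint.

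The closest earlier work concerns quadratic costs whose weight differs from $\Gamma$. This is the unbalanced Procrustes problem, which Shu (2026) proves NP-hard. Optimality conditions in terms of multipliers appear in Eldén and Park (1999) and Chen et al. (2024), and Cifuentes et al. (2022) prove exactness of a relaxation for small residuals. For general separable costs, Shapley–Folkman arguments give additive bounds on duality gaps (Aubin and Ekeland, 1976), but do not by themselves restore nonconvex equality constraints. To our knowledge, the three results above are new.

Section 2 develops the theory and its meaning in optimal transport. Section 3 treats computation and its limits. Section 4 applies the results to ensemble filters, and section 5 concludes.

## 2 Theory of Matching under General Costs

Throughout, we compare $\mathcal S$ with the compact convex set

$$\mathcal B=\{Y\in\mathbb R^{m\times n}:Y^T\Gamma Y\preceq\tilde P\}.$$

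### 2.1 The Global Optimizer for Contracting Targets

Call a cost $c:\mathbb R^{m\times n}\to\mathbb R\cup\{+\infty\}$ *admissible* if it is convex, lower semicontinuous, finite somewhere on $\mathcal B-U$, and satisfies $c(DQ)=c(D)$ for all orthogonal $Q$. Examples are the norms (1.3) and any unitarily invariant norm of $CD$, for a fixed matrix $C$. Infinite values allow bounds $|d_i|\le\rho_i$ and conservation laws $CD=0$.

Assume $\tilde P\preceq P$. Take any $Y\in\mathcal B$ and put $D=Y-U$. When $n=1$, the segment from $U$ to $Y$ crosses $\mathcal S$, a fact familiar from trust-region methods (Moré and Sorensen, 1983). For general $n$, we replace the scalar step length by a symmetric matrix $K$. We find it by the classical monotonicity argument for Riccati differential equations (Kalman, 1960).

Consider

$$\dot K=-S,\quad K(0)=I,\qquad\text{where } X=U+DK,\quad S=\tilde P-X^T\Gamma X.\tag{2.1}$$

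The solution is symmetric. Differentiating $S$, and separately expanding $-S$, we obtain

$$\begin{aligned}
\dot S&=SB_1+B_1^TS,& B_1&=D^T\Gamma X,\\
\dot K&=(P-\tilde P)+KB_2+B_2^TK,\qquad& B_2&=D^T\Gamma(U+\tfrac12DK).
\end{aligned}$$

Both equations have the form $\dot Z=G+ZB(t)+B(t)^TZ$, with $G\succeq0$ and $Z(0)\succeq0$. Let $\partial_t\Phi(t',t)=\Phi(t',t)B(t)$ and $\Phi(t',t')=I$. Then

$$Z(t)=\Phi(0,t)^TZ(0)\Phi(0,t)+\int_0^t\Phi(t',t)^TG\,\Phi(t',t)\,dt'\succeq0.$$

Thus $S(t)\succeq0$ and $K(t)\succeq0$ as long as the solution exists. By (2.1), $K$ is nonincreasing, so $0\preceq K(t)\preceq I$. The solution therefore exists for all $t\ge0$ and converges.

Consequently $S(t)$ converges too. Its limit is zero, because $\int_0^tS=I-K(t)$ is bounded. We have found a matrix $K$ with

$$U+(Y-U)K\in\mathcal S,\qquad 0\preceq K\preceq I.\tag{2.2}$$

In its eigenbasis, $K$ is a convex combination of diagonal sign matrices. Hence $c(DK)\le c(D)$ for every admissible cost. This leads to our first result.

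**Theorem 2.1 (Exact matching for contracting targets).** *Let $\Gamma$ be SPD and $0\preceq\tilde P\preceq P$, with no assumption on ranks. For every admissible cost,*

$$\min_{\tilde U\in\mathcal S}c(\tilde U-U)=\min_{Y\in\mathcal B}c(Y-U).\tag{2.3}$$

*Among the minimizers of the convex program on the right, the one with least $\|Y-U\|_F$ lies in $\mathcal S$. If $c$ is strictly convex, it is the unique global optimizer of (1.1).*

*Conversely, if $\tilde P\not\preceq P$, then (2.3) fails for some admissible cost.*

*Proof.* Equation (2.3) follows from (2.2) and $\mathcal S\subset\mathcal B$. The minimizers over $\mathcal B$ form a nonempty compact convex set, so exactly one of them, $Y$, is closest to $U$ in the Frobenius norm. The point (2.2) is also a minimizer and is no farther from $U$. It therefore equals $Y$. Strict convexity leaves only one minimizer over $\mathcal B$.

For the converse, choose $v$ with $v^TPv<v^T\tilde Pv$ and let $c(D)=|Dv|$. The matrix $Y=Uvv^T\tilde P/(v^T\tilde Pv)$ satisfies $Yv=Uv$. It lies in $\mathcal B$, since $\tilde Pvv^T\tilde P\preceq(v^T\tilde Pv)\tilde P$. So the right side of (2.3) is zero, while no $\tilde U\in\mathcal S$ has $\tilde Uv=Uv$. ∎

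The SPD structure of the mean-square optimizer persists, with one scalar parameter for each sample.

**Corollary 2.2 (Form of the optimizer).** *Let $1<p<\infty$ and $0\prec\tilde P\prec P$. The optimizer in (1.3) is unique, and there is one SPD matrix $\Lambda$ such that*

$$\tilde u_i=\big(I+|\tilde u_i-u_i|^{2-p}\Lambda\big)^{-1}u_i\tag{2.4}$$

*whenever $u_i\ne0$. Zero samples remain zero.*

*Proof.* Apply theorem 2.1 to the strictly convex cost $\frac2p\|D\|_p^p$. The point $Y=0$ is strictly feasible, so there is a multiplier $\Lambda\succeq0$ with

$$|d_i|^{p-2}d_i+\Lambda\tilde u_i=0,\qquad d_i=\tilde u_i-u_i.$$

The first term is read as zero when $d_i=0$. If $\Lambda v=0$, then $d_i^Tv=0$ for all $i$. Hence $v^T\tilde Pv=v^TPv$, which forces $v=0$. Thus $\Lambda$ is SPD. The same equation shows that $d_i=0$ if and only if $u_i=0$, and otherwise it rearranges to (2.4). ∎

### 2.2 Different Weights in the Cost and in the Constraint

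For quadratic costs, the contraction hypothesis can be weakened. Let $c(D)=\operatorname{tr}(D^TWD)$ with $W$ SPD, and let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Gamma^{-1}W$. After a change of variables and a scaling of the cost, we have $\Gamma=I$ and $I\preceq W\preceq\kappa I$.

For $0\le w<1$, put $U_w=(W-wI)^{-1}WU$. Since $\operatorname{tr}(\tilde U^T\tilde U)$ is constant on $\mathcal S$, the cost there differs by a constant from

$$\operatorname{tr}\big[(\tilde U-U_w)^T(W-wI)(\tilde U-U_w)\big].\tag{2.5}$$

This is a strictly convex admissible cost centered at $U_w$. Moreover,

$$U_w^TU_w\succeq(1-w/\kappa)^{-2}P.$$

If $(1-1/\kappa)^2\tilde P\prec P$, then $\tilde P\prec U_w^TU_w$ for $w$ close to $1$, and theorem 2.1 applies.

**Corollary 2.3 (Independent weights).** *If $(1-1/\kappa)^2\tilde P\prec P$, then (1.1) with cost $\operatorname{tr}(D^TWD)$ has a unique global optimizer. It is the minimizer of (2.5) over $\mathcal B$, for any $w<1$ sufficiently close to $1$.*

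When $W=\Gamma$, we have $\kappa=1$, and the hypothesis only says that $P$ is SPD. Then $U_w=U/(1-w)$. For SPD $\tilde P$, corollary 2.2 with $p=2$ shows that the optimizer is $U$ times an SPD matrix. This recovers Lin's theorem.

### 2.3 Generalization to Arbitrary Targets

Now let $\tilde P\succeq0$ have any rank $1\le r\le m$, and let $2\le p\le\infty$. Write $\langle s\rangle=\sum_i\omega_is_i$ for the ensemble average, and define the affine function

$$\ell(Y)=\operatorname{tr}P+\operatorname{tr}\tilde P-2\operatorname{tr}(U^T\Gamma Y)=\|Y-U\|_2^2+\operatorname{tr}(\tilde P-Y^T\Gamma Y).\tag{2.6}$$

It charges $Y$ both for its displacement and for its missing second moment. We distribute this charge among the samples through the convex program

$$R_p^2=\min\big\{\|s\|_{p/2}:\ Y\in\mathcal B,\ \ s_i\ge|y_i-u_i|^2\text{ for all }i,\ \ \langle s\rangle\ge\ell(Y)\big\}.\tag{2.7}$$

Every $\tilde U\in\mathcal S$ is feasible with $s_i=|\tilde u_i-u_i|^2$. Therefore $R_p\le V_p$.

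Let $\alpha<1$ be the total mass of the $r-1$ heaviest samples. We turn any feasible $(Y,s)$ into a point of $\mathcal S$ in three steps. The second step borrows the idea of moving variables until they freeze from Beck and Fiala (1981), and is related to rank reduction in semidefinite programming (Pataki, 1998). If $Y\in\mathcal S$, we simply keep it, so assume otherwise.

**Step 1 (A cap on the displacements).** Put $a_i=|y_i-u_i|^2$. The continuous function $\tau\mapsto\langle\max(a,\tau)\rangle-\alpha\tau$ equals $\langle a\rangle<\ell(Y)$ at zero and tends to infinity. Choose $\tau>0$ such that

$$\langle b\rangle-\alpha\tau=\ell(Y),\qquad b_i=\max(a_i,\tau).\tag{2.8}$$

Let $F_0=\{i:a_i<\tau\}$. We denote the mass of an index set $F$ by $\omega(F)$.

**Step 2 (Rank-one updates).** Start with $X=Y$, and write $d_i=x_i-u_i$ and $S=\tilde P-X^T\Gamma X$. We maintain

$$S\succeq0,\qquad \ell(X)\le\ell(Y),\qquad x_i=y_i\ \ (i\notin F_0),\qquad |d_i|^2\le\tau\ \ (i\in F_0).\tag{2.9}$$

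By (2.6) and (2.8), these conditions imply

$$\sum_{i\in F_0}\omega_i|d_i|^2+\operatorname{tr}S\le\big(\omega(F_0)-\alpha\big)\tau.\tag{2.10}$$

Call the samples in $F=\{i\in F_0:|d_i|^2<\tau\}$ *free*. The other samples in $F_0$ have $|d_i|^2=\tau$, so (2.10) gives

$$\operatorname{tr}S\le(\omega(F)-\alpha)\tau.$$

As long as $S\neq0$, we thus have $\omega(F)>\alpha$, and at least $r$ samples are free.

Choose a unit eigenvector $v$ of $S$ with eigenvalue $\lambda>0$. Both $v$ and the samples $x_i$ lie in the range of $\tilde P$, because $0\preceq S\preceq\tilde P$ and $X^T\Gamma X\preceq\tilde P$. The linear map

$$z\mapsto(I-vv^T)X^T\Gamma z$$

therefore has rank at most $r-1$. Its kernel contains a nonzero $z$ supported on $F$. Fix the sign of $z$ so that $z^T\Gamma Uv\ge0$.

Along $X(t)=X+tzv^T$, we have

$$S(t)=S-\big(2t\,z^T\Gamma Xv+t^2z^T\Gamma z\big)vv^T,\qquad \ell(X(t))=\ell(X)-2t\,z^T\Gamma Uv.$$

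Increase $t$ from zero until the expression in parentheses first reaches $\lambda$, or a free sample first reaches $|d_i|^2=\tau$. This happens at a finite time, since $z^T\Gamma z>0$.

All conditions in (2.9) are preserved. Neither $\operatorname{rank}S$ nor the number of free samples increases, and at least one of them decreases. After at most $m+r$ updates, we reach $S=0$. Call the resulting matrix $\tilde U$.

**Step 3 (The cost).** Let $p<\infty$, $q=p/2$ and $\beta=1-\alpha$. On $F_0$ we have $|d_i|^{2q}\le\tau^{q-1}|d_i|^2$. Hence (2.10) yields

$$\|\tilde U-U\|_p^p\le\sum_{i\notin F_0}\omega_ia_i^q+(\omega(F_0)-\alpha)\tau^q=\langle b^q\rangle-\alpha\tau^q.\tag{2.11}$$

We claim that, for every $i$,

$$\beta^{1-q}s_i^q\ge b_i^q-\alpha\tau^q+q\tau^{q-1}(s_i-b_i+\alpha\tau).\tag{2.12}$$

By homogeneity, take $\tau=1$. With $g(s)=\beta^{1-q}s^q-qs$, the claim reads

$$g(s_i)\ge b_i^q-qb_i+(q-1)\alpha.$$

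The function $g$ is convex on $[0,\infty)$, with $g'(\beta)=0$ and $g(\beta)=(1-q)\beta$. If $b_i=1$, the right side equals this minimum value.

If $b_i>1$, then $s_i\ge a_i=b_i>\beta$, so $g(s_i)\ge g(b_i)$. It remains to note that

$$(\beta^{1-q}-1)b_i^q\ge(1-\alpha)^{-(q-1)}-1\ge(q-1)\alpha.$$

This proves (2.12).

Now average (2.12) over the samples. Its last term has nonnegative average, by (2.7) and (2.8). Together with (2.11), this gives

$$\|\tilde U-U\|_p\le(1-\alpha)^{-\theta}\|s\|_{p/2}^{1/2}.$$

Steps 1 and 2 do not depend on $p$, so the inequality passes to $p=\infty$. We collect these facts in our second result.

**Theorem 2.4 (Sharp bound for arbitrary targets).** *Let $U$ be arbitrary, let $\tilde P\succeq0$ have rank $1\le r\le m$, and let $2\le p\le\infty$. From an optimizer of (2.7), at most $m+r$ rank-one updates produce $\tilde U\in\mathcal S$ with*

$$R_p\le V_p\le\|\tilde U-U\|_p\le(1-\alpha)^{-(1/2-1/p)}R_p,\tag{2.13}$$

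*where $\alpha$ is the mass of the $r-1$ heaviest samples. For equal masses, the factor is*

$$\Big(\frac{m}{m-r+1}\Big)^{1/2-1/p}.$$

*For every choice of masses, $r$ and $p$, no smaller constant bounds $V_p/R_p$.*

*Proof.* Only the last assertion remains. Order the masses decreasingly and let $n=r$. Put $u_i=Le_{i+1}$ for $i<r$, put $u_i=0$ otherwise, and take $\tilde P=P+e_1e_1^T$. The pair $(Y,s)=(U,\mathbf 1)$ is feasible in (2.7), so $R_p\le1$.

Let $D$ be an optimal correction. By (2.13), its entries stay bounded as $L\to\infty$. Its first column $x$ is also the first column of $U+D$, so $\langle x^2\rangle=1$. For $i<r$, the $(1,i+1)$ entry of the constraint is

$$\omega_iLx_i+\sum_j\omega_jx_jD_{j,i+1}=0.$$

Thus $x_i\to0$ for $i<r$. Hölder's inequality on the remaining samples gives

$$1-o(1)=\sum_{i\ge r}\omega_ix_i^2\le(1-\alpha)^{2\theta}\|x\|_p^2\le(1-\alpha)^{2\theta}V_p^2.\qquad∎$$

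**Remark 1.** The factor equals $1$ when $r=1$ or $p=2$. For $p=2$, (2.7) minimizes $\ell$ over $\mathcal B$. Writing $\Gamma^{1/2}Y=Z\tilde P^{1/2}$ with $\|Z\|_{\rm op}\le1$, duality between the operator and nuclear norms gives (1.2). So theorem 2.4 contains Lin's formula for the minimum, for all ranks.

**Remark 2.** Additional constraints $C\tilde U=E$, where $C$ has $j$ rows, can be imposed in both (1.3) and (2.7). In step 2 we then also require $Cz=0$. If the convex program is feasible and $r+j\le m$, (2.13) holds with $\alpha$ equal to the mass of the $r+j-1$ heaviest samples. Prescribing the mean is the case $j=1$.

**Remark 3.** For $1\le p<2$ and equal masses, the same updates give a weaker bound that is still independent of $m$. Let $t$ be the least number for which some $Y\in\mathcal B$ satisfies

$$\|Y-U\|_p\le t,\qquad \ell(Y)\le m^{2/p-1}t^2.$$

These conditions are convex for fixed $t$, and comparing norms gives $t\le V_p$. Run step 2 on any fixed $r$ samples, with no cap. Their final squared displacements sum to at most $m\ell(Y)\le m^{2/p}t^2$. By Hölder's inequality, the total cost is at most $(1+r^{1-p/2})^{1/p}V_p$. We do not claim that this bound is sharp.

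### 2.4 Interpretation through Optimal Transport

Let $\mu=\sum_i\omega_i\delta_{u_i}$. The square root of (1.2) is also the $2$-Wasserstein distance from $\mu$ to the set of all distributions with second moment $\tilde P$ (Gelbrich, 1990; Lin, 2020, section 2.5). So for $p=2$, nothing is gained by splitting samples. We now show that $R_p$ is the corresponding distance for all $p\ge2$. Convex reformulations of this general kind are standard in distributionally robust optimization (Kuhn et al., 2019).

A transport plan sends $u_i$ to a random vector $\xi_i$, subject to $\sum_i\omega_i\mathbb E\,\xi_i\xi_i^T=\tilde P$. Set $y_i=\mathbb E\,\xi_i$ and $s_i=\mathbb E|\xi_i-u_i|^2$. Then $(Y,s)$ is feasible in (2.7), with $\langle s\rangle=\ell(Y)$. Since $p\ge2$, Jensen's inequality shows that the plan costs at least $\|s\|_{p/2}^{1/2}\ge R_p$.

Conversely, take an optimal $(Y,s)$. By decreasing $s$ if necessary, we may assume $\langle s\rangle=\ell(Y)$. Put

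$$d_i=y_i-u_i,\qquad t_i=s_i-|d_i|^2,\qquad S=\tilde P-Y^T\Gamma Y.$$

Then $\langle t\rangle=\operatorname{tr}S$. If $S=0$, take $\xi_i=y_i$. Otherwise, use the eigendecomposition of $S$ to draw a random unit vector $v$ with $\mathbb E\,vv^T=S/\operatorname{tr}S$.

We split each sample along this direction, in the manner of Sturm and Zhang (2003). The equation $\zeta^2+2\zeta d_i^Tv=t_i$ has one nonnegative and one nonpositive root. Given $v$, let $\zeta_i$ be a mean-zero random variable supported on these roots. Averaging the equation gives $\mathbb E[\zeta_i^2\mid v]=t_i$. Hence $\xi_i=y_i+\zeta_iv$ satisfies

$$|\xi_i-u_i|^2=s_i,\qquad \sum_i\omega_i\mathbb E\,\xi_i\xi_i^T=Y^T\Gamma Y+S=\tilde P.$$

This plan costs exactly $R_p$, which proves the following.

**Theorem 2.5 (Wasserstein distance to a second-moment class).** *For $2\le p\le\infty$,*

$$R_p=\min\Big\{W_p(\mu,\nu):\ \nu\text{ a probability measure},\ \int xx^T\,d\nu=\tilde P\Big\}.$$

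*Consequently, for $1\le r\le m$, the worst-case ratio between the minimum corrections without and with splitting of samples is exactly $(1-\alpha)^{-(1/2-1/p)}$.*

## 3 Algorithms and Their Limits

### 3.1 Computation Strategy

With $\Gamma^{1/2}Y=Z\tilde P^{1/2}$, the set $\mathcal B$ is parametrized by the operator-norm unit ball. For rational data and fixed rational or infinite $p\ge2$, the ellipsoid method therefore computes $R_p$ to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ (Grötschel et al., 1988). The same holds for (2.3) with the costs (1.3), for rational or infinite $p\geq 1$.

Relative accuracy is available for $R_p$ as well. If $P=\tilde P$, then $R_p=0$. Otherwise, the identity $\tilde P-P=D^T\Gamma\tilde U+U^T\Gamma D$ gives

$$R_p\ge R_2=V_2\ge\frac{\|\tilde P-P\|_F}{\sqrt{\operatorname{tr}P}+\sqrt{\operatorname{tr}\tilde P}}.$$

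In exact arithmetic, step 2 needs only one eigendecomposition, since the updates preserve an eigenbasis of $S$. Each update then solves a homogeneous linear system on $r$ free samples and at most $r+1$ scalar quadratic equations.

For equal masses, $p>2$, $r=n\ge2$ and $m\ge3n$, Bernoulli's inequality bounds the factor in (2.13) by $1+\frac32\theta(n-1)/m$. Allowing for the solver's error, $V_p$ can thus be approximated in polynomial time within

$$1+2\theta\,\frac{n-1}{m}.\tag{3.1}$$

### 3.2 Optimality of the Approximation Factor

We use the following result of Feige (1998, Proposition 2.1.2). Consider 3-CNF formulas in which each clause contains three distinct variables and each variable occurs in five clauses. For some absolute $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

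**Theorem 3.1 (Matching hardness).** *There is an absolute constant $c_0>0$ with the following property. Fix $2<p\le\infty$ and a polynomially bounded, polynomial-time computable ensemble size $m=m(n)\ge3n$. For equal masses, it is NP-hard to approximate $V_p$ within the factor*

$$1+c_0\Big(\frac12-\frac1p\Big)\frac{n-1}{m}.$$

*This holds even if $\tilde P$ is SPD and $\tilde P-P$ has only one positive eigenvalue.*

*Proof.* Take a formula with $M$ clauses and set $n=M+1$. Encode true and false by $1$ and $-1$. For each clause with literals $l_1,l_2,l_3$, introduce two private unknowns $h_1,h_2$ and the equation

$$l_1+l_2+l_3+h_1+h_2=1.$$

If the clause is satisfied, suitable signs $h_1,h_2$ solve this equation. If it is violated, every choice of signs misses by at least $2$.

There are $3M/5+2M<m$ unknowns. Pad with unused ones and write the system as $A^Tx=\mathbf 1$, with $A\in\{0,\pm1\}^{m\times M}$. Each row and column of $A$ has at most five nonzero entries, so $\|A\|_{\rm op}\le5$. The private unknowns give $A$ full column rank.

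With $L=2m\lceil1/\gamma\rceil$, define

$$U=[\,0,\ LA\,],\qquad \tilde P=\frac1m\begin{bmatrix}m&L\mathbf 1^T\\ L\mathbf 1&L^2A^TA\end{bmatrix}.$$

Let $x_0$ equal $1/2$ on the private unknowns and $0$ elsewhere. Then

$$m\tilde P=[x_0,LA]^T[x_0,LA]+(m-M/2)e_1e_1^T\succ0.$$

Moreover, $\tilde P-P$ has a positive first diagonal entry and a zero lower right $M\times M$ block. It therefore has exactly one positive eigenvalue.

If the formula is satisfiable, some sign vector $\sigma$ solves $A^T\sigma=\mathbf 1$. Then $[\sigma,LA]\in\mathcal S$, and $V_p\le1$.

Now suppose every assignment violates at least $\gamma M$ clauses. Put $\eta=\gamma M/(50m)$. We show that every feasible correction $D=[x,D']$ has $\|D\|_p\ge1+2\theta\eta$. We may assume $\|D\|_p\le2$, so that $\|D\|_F\le2\sqrt m$.

The constraint gives $|x|^2=m$ and $(LA+D')^Tx=L\mathbf 1$. Therefore

$$|A^Tx-\mathbf 1|\le2m/L\le\gamma\le\sqrt{\gamma M}.$$

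Let $\sigma$ be the sign vector of $x$, with ties broken arbitrarily. Since $|A^T\sigma-\mathbf 1|\ge2\sqrt{\gamma M}$, we get $|x-\sigma|^2\ge\gamma M/25$. In the normalized norms (1.3), $|x-\sigma|^2=2m(1-\|x\|_1)$. Hence $\|x\|_1\le1-\eta$.

Hölder's inequality gives $1=\|x\|_2^{2-2/p}\le\|x\|_1^{2\theta}\|x\|_p$. Thus

$$\|D\|_p\ge\|x\|_p\ge(1-\eta)^{-2\theta}\ge1+2\theta\eta=1+\frac{\gamma}{25}\,\theta\,\frac{n-1}{m}.$$

An approximation with $c_0=\gamma/50$ would distinguish the two cases. ∎

## 4 Application to Ensemble Filtering

In the square root filter of Ott et al. (2004) and Lin (2020, chapter 6), $U$ holds the centered forecast samples. With observation matrix $H$ and SPD noise covariance $R$, the target is

$$\tilde P=P-PH^T(HPH^T+R)^{-1}HP\preceq P.$$

The centering condition $\mathbf 1^TD=0$ is invariant under $D\mapsto DQ$, and it holds for $Y=0$. Adding it to any cost (1.3) therefore gives an admissible cost.

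By theorem 2.1, a convex program finds a centered analysis ensemble with exactly the Kalman covariance and the least possible $\|D\|_p$. This holds for every $1\le p\le\infty$ and every ensemble size, including $m<n$. The case $p=\infty$ minimizes the largest change to any member's deviation from the mean.

Covariance inflation can break the inequality $\tilde P\preceq P$. For $p\ge2$ and $1\le r<m$, remark 2 then gives a centered ensemble with the exact target covariance, at a cost within $(m/(m-r))^{1/2-1/p}$ of the minimum.

## 5 Conclusions

For contracting targets, minimum-correction second-moment matching is exactly a convex problem under every admissible cost. For arbitrary feasible targets and $L^p$ costs with $p\ge2$, a convex program determines the minimum up to a sharp factor that depends only on $p$ and the mass of the $r-1$ heaviest samples. At $p=2$, these results recover the known closed form. For $p>2$, equal masses, SPD targets and $m\ge3n$, (3.1) and theorem 3.1 determine the best polynomial-time relative error up to an absolute constant, unless $\mathrm P=\mathrm{NP}$.

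Two questions remain open for noncontracting targets: the best approximation factor for $p<2$, and whether a different algorithm improves substantially on (2.13) when $m$ is close to $r$.
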